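# Perfect sampling from arbitrary approximate samplers: a sharp threshold for black-box reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Göbel, Liu, Manurangsi and Pappik turn an efficient approximate sampler into a perfect sampler with expected polynomial running time, provided that its output distribution at accuracy $\varepsilon$ can be computed in time $2^{\mathrm{poly}(n)}\varepsilon^{-a}$ with $a<1$. We determine what black-box reductions can achieve for every $a$. Our setting is uniform generation of NP witnesses, and more generally distributions that are computable in exponential time, have efficiently decidable support, and have no nonzero probability below $2^{-\mathrm{poly}(n)}$. If $r<\max\{1/2,1/a\}$, there is a perfect sampler whose running time has polynomially bounded $r$-th moment. For every other $r$, this fails relative to some oracle. In particular, in this setting every fully polynomial approximate sampler yields a perfect sampler that is polynomial on average in Levin's sense.

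For expected time we obtain an oracle separation of approximate and perfect sampling, with the optimal number of queries. An NP relation with $N=2^n$ witnesses has an approximate sampler that uses one query and $n+\log_2(1/\varepsilon)$ random bits, yet every perfect sampler needs more than $N/2$ steps in expectation for infinitely many $n$. Relative to another oracle, even a rapidly mixing symmetric Markov chain on a state space of known size gives no perfect sampler that is efficient in the worst-case sense of Jerrum, Valiant and Vazirani.

## 1 Introduction

A perfect sampler for a distribution $\pi$ is a randomized algorithm whose output has law exactly $\pi$. A *fully polynomial almost uniform sampler* (FPAUS) may miss $\pi$ by $\varepsilon$ in total variation distance, and runs in time polynomial in the input size $n$ and in $\log(1/\varepsilon)$. The basic example of a target $\pi$ is the uniform distribution on the witnesses of an NP relation.

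The complexity of these tasks was first studied by Jerrum, Valiant and Vazirani [JVV86]. By their work and that of Bellare, Goldreich and Petrank [BGP00], witnesses can be sampled perfectly with an NP oracle. An unconditional separation of the two tasks for NP relations would therefore prove $\mathrm P\ne\mathrm{NP}$. Feng, Guo and Yin [FGY22] suggested that there is no separation: efficient approximate samplers should always be accompanied by efficient perfect ones.

Göbel, Liu, Manurangsi and Pappik [GLMP24] proved this under an extra hypothesis. Their algorithm almost always returns an approximate sample. With exponentially small probability, it computes the output distribution of the approximate sampler exactly and samples from a distribution that cancels the error. The expected time is polynomial if this computation costs $2^{\mathrm{poly}(n)}\varepsilon^{-a}$ for some $a<1$. The hypothesis holds for Markov chains with a computable transition matrix and, by a dedicated argument, for the algorithm of Jerrum, Sinclair and Vigoda [JSV04]. It is not automatic: an FPAUS that tosses $\log_2(1/\varepsilon)$ coins already has $1/\varepsilon$ executions to enumerate. This suggests the following question.

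> Is the threshold $a=1$ a feature of one reduction, or of perfect sampling itself? What running time can be guaranteed when the output distribution is more expensive to compute, or when nothing is assumed about it?

We show that the threshold is exact for all arguments that relativize, and we find the guarantees that remain beyond it.

Exact simulation from a source with unknown probabilities is the subject of the literature on Bernoulli factories [KO94, NP05, Hub16], which has been applied to perfect sampling (see, e.g., [FH12]). From it we borrow the idea of replacing a probability by an unbiased estimate. The likelihood ratio arguments in our lower bounds are in the tradition of the sequential Cramér–Rao inequality [Wol47] and of Huber's lower bound for linear factories [Hub16].

Canonne, Gouleakis and Rubinfeld [CGR18] study how to improve a nearly uniform source on a known domain when fresh randomness is scarce. In our setting randomness is free, but the elements of the domain are hard to find. Zero error has also been separated from small error in other models. Bouland, Chen, Holden, Thaler and Vasudevan [BCH+17] give an oracle separating perfect from statistical zero knowledge, for simulators with a worst-case time bound. Jayaram, Woodruff and Zhou [JWZ22] prove space lower bounds for exact sampling from turnstile streams. We know of no earlier separation, relativized or otherwise, between an FPAUS and perfect sampling in expected polynomial time. Whether there is a separation is asked in [GLMP24].

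### 1.1 Our contributions

Informally, a correction that is applied with probability $\delta$ must know the approximate sampler's distribution to precision about $\delta$. It can compute this distribution at cost about $\delta^{-a}$, or estimate it from about $\delta^{-2}$ samples. We show that either method leads to an exact sampler, and that no black-box reduction has a better moment threshold.

To be precise, we consider *sampling problems*: families of distributions that can be computed in exponential time, have support decidable in polynomial time, and have no nonzero probability below $2^{-\mathrm{poly}(n)}$. An FPAUS has *evaluation exponent* $a$ if its output probabilities can be computed exactly in time $2^{\mathrm{poly}(n)}\varepsilon^{-a}\,\mathrm{polylog}(1/\varepsilon)$. We allow $a=\infty$, which means that nothing is assumed. We write $T$ for the running time of a sampler. Its moments are taken over the sampler's coins, on each fixed input.

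**Theorem 1 (Main theorem).** *Let $a\in(0,\infty]$ and $r>0$.*

1. *If $r<\max\{1/2,1/a\}$, then every sampling problem with an FPAUS of evaluation exponent $a$ has a perfect sampler with $\mathbb E[T^r]\le\mathrm{poly}(n)$. This holds unconditionally, and relative to every oracle.*
2. *If $r\ge\max\{1/2,1/a\}$, then relative to some oracle there is an NP relation with an FPAUS of evaluation exponent $a$ for which every perfect sampler has $\mathbb E[T^r]>2^{n/10}$ on input $1^n$, for infinitely many $n$.*

The range $r<1/a$ of part 1 follows from the algorithm of [GLMP24]. The range $r<1/2$ and all of part 2 are new.

Following Levin [Lev86], a running time is *polynomial on average* if $\mathbb E[T^r]\le\mathrm{poly}(n)$ for some constant $r>0$. With this notion of efficiency, part 1 confirms the suggestion of [FGY22] for every sampling problem, without self-reducibility or any knowledge of how the FPAUS works. Enumerating coins would not give this: an FPAUS may toss $\log^2(1/\varepsilon)$ coins, and enumeration then costs more than every power of $1/\varepsilon$.

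For the usual notion, $r=1$, part 2 shows that a relativizing argument cannot weaken $a<1$ even to $a=1$.

#### Separations

For expected time we determine the cost of exactness up to a constant factor. Finding one perfectly uniform witness can take as many queries as listing a constant fraction of all witnesses.

**Theorem 2.** *Relative to some oracle, there is an NP relation with exactly $N=2^n$ witnesses on input $1^n$ such that:*

- *for every $k\ge1$, one query and $n+k$ random bits suffice to output each witness with probability $(1\pm2^{-k})/N$;*
- *every perfect sampler has expected running time greater than $N/2$ for infinitely many $n$.*

*Conversely, $O(N)$ queries in expectation suffice for a perfect sample.*

Here exact counting is trivial, and a witness can be found deterministically. The reason for the lower bound is short. Suppose the approximate sampler favors a witness $x$ by a factor $1+\varepsilon$. Every run that has seen $x$ gains at least this factor in probability. The only compensation is a factor of about $1-\varepsilon/N$ for each other sample that the run has drawn. Runs that output $x$ must therefore draw about $N$ samples on average, however small $\varepsilon$ is.

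Jerrum, Valiant and Vazirani use a stricter notion of efficiency. We call an algorithm a *JVV sampler* if it obeys a worst-case time bound, reports failure with probability at most $1/2$, and otherwise has output law exactly $\pi$. It is asked in [GLMP24, Section 1.2] whether an FPAUS yields a polynomial time JVV sampler. Theorem 2 rules out a relativizing proof. We show that this remains so for Markov chains, where expected polynomial time is achievable by [GLMP24].

**Theorem 3.** *Relative to some oracle, there is an NP relation with exactly $2^{3n}$ witnesses on input $1^n$, and a symmetric Markov chain on these witnesses with absolute spectral gap at least $1/(28n)$, such that:*

- *a starting state, and all nonzero transition probabilities out of any given state, can be computed in polynomial time;*
- *every JVV sampler needs time greater than $2^{n/3}$ for infinitely many $n$.*

### 1.2 Research directions

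Our separations are relative to oracles. It would be interesting to derive one from a cryptographic assumption. One obstacle is that an FPAUS offers errors far below $2^{-n}$ on inputs of size $n$, which is beyond the precision of the usual indistinguishability arguments.

The exponent $1/2$ reflects the quadratic cost of estimating a probability from samples. Quantum algorithms estimate probabilities at linear cost, so we expect their threshold to be $1$. Expected time would then be exactly the critical case.

### 1.3 Organization

Section 2 fixes the model. Section 3 gives the two reductions behind part 1 of Theorem 1. Section 4 proves the query lower bounds, and Section 5 converts them into oracles, completing Theorems 1 and 2. Section 6 proves Theorem 3.

## 2 Preliminaries

A *sampling problem* assigns to each admissible input of length $n$ a distribution $\pi$ with rational probabilities and support $\Omega$. We require that membership in $\Omega$ is decidable in polynomial time and that, for some polynomial $q=q(n)\ge n$:

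- the elements of $\Omega$ are strings of length at most $q$;
- $\pi(x)\ge2^{-q}$ for all $x\in\Omega$, so that $|\Omega|\le 2^q$;
- the table of $\pi$ can be computed in time $2^q$.

Uniform generation for an NP relation, on inputs that have a witness, is a sampling problem.

Algorithms use fair coins, and accuracy parameters are powers of $1/2$. An FPAUS obeys its time bound on every run. A perfect sampler halts with probability one. Oracles are functions, which can be encoded bit by bit as languages without affecting our lower bounds. A run takes at least as many steps as the number of its queries, and at least as many as the length of any one query.

A rational distribution given by a table of $s$ bits can be sampled by rejection, in attempts that take time $\mathrm{poly}(s)$ and succeed with probability at least $1/2$. Every fixed moment of the time needed is thus $\mathrm{poly}(s)$.

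We use two observations, both essentially from [GLMP24].

**Observation 4.** *If $p$ is a distribution with $(1-\delta)p\le\pi$ pointwise, then $h=(\pi-(1-\delta)p)/\delta$ is a distribution and $\pi=(1-\delta)p+\delta h$.*

For $\delta=2^{-k}$, let $\mathcal A_\delta$ run the FPAUS with accuracy $\varepsilon=\delta2^{-q-1}$ repeatedly, until the output lies in $\Omega$.

**Observation 5.** *The output distribution $p$ of $\mathcal A_\delta$ satisfies $|p(x)-\pi(x)|\le\delta\pi(x)/2$ for all $x$. Every fixed moment of its running time is $\mathrm{poly}(n,k)$.*

Indeed, conditioning on $\Omega$ does not decrease the probability of any $x\in\Omega$, so $p$ is still within total variation distance $\varepsilon$ of $\pi$. Each attempt succeeds with probability at least $1/2$.

## 3 Perfect sampling from an arbitrary FPAUS

Both reductions rest on Observation 4. The first computes $h$. The second estimates $h$, and then uses the first to remove the remaining error.

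### 3.1 First reduction

The following is the first reduction of [GLMP24], in our notation.

> **Algorithm 1: Correct$(\mathcal A,\delta)$**
>
> **Requires:** a sampler $\mathcal A$ whose output distribution $p$ satisfies $(1-\delta)p\le\pi$.
>
> 1. With probability $1-\delta$, return a sample from $\mathcal A$.
> 2. Otherwise, compute $\pi$ and $p$, and return a sample from $h=(\pi-(1-\delta)p)/\delta$.

**Proposition 6.** *If a sampling problem has an FPAUS of evaluation exponent $a$ and $ar<1$, then it has a perfect sampler with $\mathbb E[T^r]\le\mathrm{poly}(n)$.*

*Proof.* Run Correct$(\mathcal A_\delta,\delta)$ with $\delta=2^{-k}$. It is perfect by Observations 4 and 5. The output probabilities of the FPAUS have $\mathrm{poly}(n,k)$ bits. Once they are known, obtaining $p$ and $h$ takes time $2^{O(q)}\mathrm{poly}(n,k)$. Hence
$$\mathbb E[T^r]\le\mathrm{poly}(n,k)\left(1+\delta^{1-ar}\,2^{q'(n)}\right)$$
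for a polynomial $q'$ that does not depend on $k$. Choose a polynomial $k\ge q'/(1-ar)$. ∎

### 3.2 Second reduction

Since $h$ is an affine function of $p$, substituting an empirical distribution for $p$ gives an unbiased estimate of $h$. We can sample from this estimate unless it has a negative entry. That event causes an error, but more samples make it exponentially rare *while the accuracy of the FPAUS stays fixed*. The error can therefore be pushed below the reciprocal of the cost of enumerating the coins of the FPAUS.

Fix $\delta=2^{-q^2}$, and let $p$ be the output distribution of $\mathcal A_\delta$.

> **Algorithm 2: Estimate$_j$**
>
> **Requires:** an integer $j\ge1$. Let $L=4j\,2^{2q}/\delta^2$.
>
> 1. With probability $1-\delta$, return a sample from $\mathcal A_\delta$.
> 2. Otherwise, compute $\pi$, draw $L$ independent samples from $\mathcal A_\delta$, and let $\hat p$ be their empirical distribution.
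> 3. Let $\hat h=(\pi-(1-\delta)\hat p)/\delta$. If $\hat h\ge0$, return a sample from $\hat h$. If not, return a sample from $\pi$.

**Lemma 7.** *The output distribution $p'$ of Estimate$_j$ satisfies $|p'(x)-\pi(x)|\le2^qe^{-2j}$ for all $x\in\Omega$. It can be computed exactly in time $2^{\mathrm{poly}(n)}\mathrm{poly}(j)$.*

*Proof.* Let $G$ be the event $\hat h\ge0$. If $G$ fails, then by Observation 5 some $x$ has
$$\hat p(x)>(1+\delta)\pi(x)\ge p(x)+\delta2^{-q-1}.$$
Hoeffding's inequality and a union bound give $\Pr[G^c]\le2^qe^{-2j}$. Since $(1-\delta)p+\delta\,\mathbb E[\hat h]=\pi$, we have
$$p'=\pi+\delta\,\mathbb E\big[(\pi-\hat h)\mathbf 1_{G^c}\big]=\pi+(1-\delta)\,\mathbb E\big[(\hat p-\pi)\mathbf 1_{G^c}\big].\tag{1}$$
This proves the error bound.

To compute $p'$, first compute $p$ by enumerating the coins of the FPAUS. This takes time $2^{\mathrm{poly}(n)}$, independently of $j$. By (1) and $\mathbb E[\hat p]=p$, it remains to find $\Pr[G]$ and $\mathbb E[\hat p(x)\mathbf 1_G]$. For $y\in\Omega$, put
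$$g_y(z)=\sum_{0\le i\le L\pi(y)/(1-\delta)}\frac{(p(y)z)^i}{i!}.$$
The multinomial formula gives
$$\Pr[G]=L!\,[z^L]\prod_y g_y(z),\qquad \mathbb E[L\hat p(x)\mathbf 1_G]=L!\,[z^L]\Big(zg_x'(z)\prod_{y\ne x}g_y(z)\Big).$$
These coefficients can be computed exactly in time polynomial in $L$ and $2^q$. ∎

**Theorem 8.** *Every sampling problem with an FPAUS has a perfect sampler such that $\mathbb E[T^r]\le C_r\,\mathrm{poly}(n)$ for all $0<r<1/2$, where $C_r$ does not depend on the input.*

*Proof.* Let $j\ge2q$. By Lemma 7,
$$p'\le(1+2^{2q}e^{-2j})\pi\le(1+2^{-j})\pi.$$
Hence Correct$(\text{Estimate}_j,2^{-j})$ is a perfect sampler. Its second line is reached with probability $2^{-j}$ and has expected cost $2^{\mathrm{poly}(n)}\mathrm{poly}(j)$. Choose $j=\mathrm{poly}(n)$ so that the product is at most $1$. This branch then contributes at most $1$ to $\mathbb E[T^r]$.

Runs that return in line 1 of Estimate$_j$ contribute $\mathrm{poly}(n)$. Lines 2 and 3 are reached with probability at most $\delta$, and have expected cost $\delta^{-2}2^{O(q)}\mathrm{poly}(n)$. By Jensen's inequality they contribute at most
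$$\delta^{1-2r}\,2^{O(q)}\,\mathrm{poly}(n)=2^{-(1-2r)q^2+O(q)}\,\mathrm{poly}(n)\le C_r\,\mathrm{poly}(n).\qquad∎$$

## 4 Lower bounds for hidden sets

We now consider an approximate sampler that is given as a lookup table, and whose outputs are hard to find by other means.

### 4.1 Definitions and preliminaries

Let $N=2^n$, and fix seed lengths $m(k)\ge n+k$. An *instance* of size $n$ consists of a set $S\subseteq\{0,1\}^{3n}$ with $|S|=N$, and a table
$$F_k:\{0,1\}^{m(k)}\to S$$
for each *level* $k\ge1$. It is *valid* if, for every $k$, each $x\in S$ occupies a fraction of $F_k$ between $(1-2^{-k})/N$ and $(1+2^{-k})/N$.

An algorithm may test membership in $S$ and look up table entries. In Section 4.3 it may also ask *count queries*, which return $|F_k^{-1}(y)|$ for a given $k$ and $y$. Queries specify $n$ and $k$ in unary. The algorithm is *exact* if, on every valid instance, it halts with probability one and its output $X$ is uniform on $S$.

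A table is *balanced* if it takes all values in $S$ equally often. In a *random balanced instance*, $S$ is uniformly random and, given $S$, the tables are independent uniformly random balanced tables. We say that the output is *seen at level $k$* if it was the answer to a lookup in $F_k$ during the run.

**Lemma 9.** *On a random balanced instance, and for $t<N^3$, the probability that an algorithm halts within $t$ steps with an output in $S$ that is not seen at any level is at most $tN/(N^3-t)$.*

*Proof.* Call a string of length $3n$ *touched* once it has been returned by a lookup or submitted in a membership or count query. A *guess* is the submission or output of an untouched string. The event in the lemma requires a guess that lies in $S$.

The law of the instance is invariant under permutations of $\{0,1\}^{3n}$. Given the history, all untouched strings are therefore equally likely to lie in $S$. There are at least $N^3-t$ of them, so each guess succeeds with probability at most $N/(N^3-t)$. There are at most $t$ guesses. ∎

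### 4.2 Expected time

Here $m(k)=n+k$, and there are no count queries. The proof compares balanced tables with tables that differ from balanced in a single entry.

**Proposition 10.** *For $n\ge6$, every exact algorithm has $\mathbb E[T]>N/2$ on a random balanced instance.*

*Proof.* Fix a level $k$ and let $K=2^k$. Let $\tau_k$ be the number of distinct entries of $F_k$ that are read, and let $c_z$ be the number of those that equal $z$. Let $I_k$ indicate that the output is seen at level $k$, that is, $c_X\ge1$. We claim that
$$\mathbb E[\tau_k]\ge\frac{2N}{3}\,\mathbb E[I_k].\tag{2}$$

Condition on $S$ and on the other tables. Suppose $F_k$ is uniformly random among the tables in which each $z$ occurs $K_z$ times. For fixed coins, a given halting sequence of lookups and answers has probability
$$\frac{\prod_z(K_z)_{c_z}}{(NK)_{\tau_k}},\qquad\text{where }(b)_c=b(b-1)\cdots(b-c+1).$$
A balanced table has $K_z=K$ for all $z$. For distinct $x,y\in S$, consider instead $K_x=K+1$ and $K_y=K-1$. These instances are also valid. For a run that is possible on a balanced table, the change multiplies its probability by
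$$\frac{K+1}{K+1-c_x}\cdot\frac{K-c_y}{K}.$$
If the run outputs $x$, the first factor is at least $1+I_k/K$. Exactness on the modified instances now gives
$$\frac1N\ge\mathbb E\left[\mathbf 1_{X=x}\Big(1+\frac{I_k}{K}\Big)\Big(1-\frac{c_y}{K}\Big)\right],$$
where the expectation is over the balanced table and the coins. Averaging over $y\ne x$ and summing over $x$, we get
$$1\ge\mathbb E\left[\Big(1+\frac{I_k}{K}\Big)\Big(1-\frac{\tau_k-c_X}{(N-1)K}\Big)\right].$$
Rearranging, and using $K\ge2$ and $c_X\ge I_k$,
$$(N-1)\,\mathbb E[I_k]\le\mathbb E\left[\Big(1+\frac{I_k}K\Big)(\tau_k-c_X)\right]\le\frac32\,\mathbb E[\tau_k-I_k].$$
This implies (2).

Suppose now that $\mathbb E[T]\le N/2$. Then $\Pr[T>4N]\le1/8$. For $t=4N$, the bound in Lemma 9 is less than $1/8$. The output is thus seen at some level with probability greater than $3/4$. Summing (2) over $k$ gives $\mathbb E[T]\ge\sum_k\mathbb E[\tau_k]>N/2$, a contradiction. ∎

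This bound is tight up to a constant factor.

**Proposition 11.** *Suppose $N=|S|\ge4$ is known, and we can sample from a distribution $p$ on $S$ with $1/2\le Np(x)\le3/2$ for all $x$. Then an exactly uniform element of $S$ can be generated from $O(N)$ samples in expectation.*

*Proof.* We use Huber's theorem [Hub16]: given $C>1$, $\gamma\in(0,1)$ and a coin of unknown bias $b\le(1-\gamma)/C$, one can simulate a coin of bias $Cb$ with $O(C/\gamma)$ flips in expectation.

Draw $x\sim p$. Comparing fresh samples with $x$ gives a coin of bias $p(x)$. From it, simulate a coin of bias $b=Np(x)/2\in[1/4,3/4]$, at $O(N)$ samples per flip. From that, simulate a coin of bias $\frac87(1-b)\le\frac67$, with constant overhead. Draw $J\ge0$ with $\Pr[J=i]=\frac18(\frac78)^i$, and accept $x$ if $J$ flips of the last coin all show heads. The acceptance probability is
$$\frac18\sum_{i\ge0}(1-b)^i=\frac1{4Np(x)}.$$
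Each round returns each $x$ with probability $1/(4N)$. Repeat until a round accepts. ∎

### 4.3 Other moments

Fix $a\in(0,2]$ and let $r=1/a\ge1/2$. Take $m(k)=6(n+k)$. A count query at level $k$ is answered only if it is padded to length at least $2^{a(n+k)}$. Shorter ones receive a fixed refusal.

We again compare with a table that favors one element. There is one new ingredient. In a run with $\tau$ lookups, no element falls short of its expected count by much more than $\sqrt{\tau/N}$. The compensation that a long run can provide therefore grows only like the square root of its length.

**Proposition 12.** *For all sufficiently large $n$, every exact algorithm has $\mathbb E[T^r]>N^{1/10}$ on a random balanced instance.*

*Proof.* Suppose that $\mu=\mathbb E[T^r]\le N^{1/10}$. As $T\ge1$, we have $\mu\ge1$ and $\mathbb E[\sqrt T]\le\mu$. We first show that, for every $k$,
$$\Pr[\text{the output is seen at level }k]\le54\mu\sqrt{(n+k)/N}.\tag{3}$$
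Put $\varepsilon=2^{-k}$ and $R=N/\varepsilon$, so that $F_k$ has $R^6$ entries.

*Truncation.* Abort every run that would take $R^a$ steps or more. Set $X=\bot$ if the run is aborted or its output is not in $S$. On a random balanced instance, Markov's inequality gives $\Pr[X=\bot]\le\mu/R$. The truncated algorithm reads fewer than $R^2$ entries of $F_k$, and it obtains no count at level $k$.

*Independent answers.* Condition on $S$ and the other tables. Let $u$ be uniform on $S$, and for $x\in S$ let
$$u_x=(1-1/R)\,u+(1/R)\,\mathbf 1_x.$$
The vector $R^6u_x$ is integral, and a table with this histogram gives a valid instance. On a uniformly random such table, the truncated algorithm outputs $x$ with probability at most $1/N$.

Drawing at most $R^2$ out of $R^6$ items with replacement or without replacement gives laws within total variation distance $R^{-2}$. At this cost, we may answer new lookups in $F_k$ independently: from $u_x$ in the modified case, and from $u$ in the balanced case. Write $\widetilde{\Pr}$ and $\widetilde{\mathbb E}$ for the experiment with independent answers from $u$.

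If a run reads $\tau$ distinct entries of $F_k$, of which $c_x$ equal $x$, its likelihood ratio for $u_x$ against $u$ is
$$\Lambda_x=(1-1/R)^{\tau-c_x}(1-1/R+\varepsilon)^{c_x}.$$
Thus $\widetilde{\mathbb E}[\mathbf 1_{X=x}\Lambda_x]\le1/N+R^{-2}$. Summing over $x$ and removing the conditioning,
$$\widetilde{\mathbb E}[\mathbf 1_{X\ne\bot}\Lambda_X]\le1+1/R.\tag{4}$$
The comparison with the balanced case, together with $\sqrt\tau\le R$, also gives
$$\widetilde{\Pr}[X=\bot]\le2\mu/R,\qquad\widetilde{\mathbb E}[\sqrt\tau]\le2\mu.\tag{5}$$

*Bounding the likelihood ratio.* Draw $R^2$ independent answers in advance, and put $B=4\ln R\ge1$. Let $G$ be the event that, for every $t\le R^2$, every $x\in S$ occurs at least $t/N-\sqrt{2Bt/N}$ times among the first $t$ answers. By the Chernoff bound,
$$\widetilde{\Pr}[G^c]\le NR^2e^{-B}\le1/R.$$
Let $H=G\cap\{X\ne\bot\}$, let $\lambda=\tau/N$, and let $I$ indicate that $X\ne\bot$ and $c_X\ge1$. We claim that on $H$,
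$$\Lambda_X\ge1+\frac\varepsilon2I-4\varepsilon\sqrt{B\lambda}.\tag{6}$$
We use $\Lambda_X\ge1+\ln\Lambda_X$ and
$$\ln\Lambda_X\ge c_X\ln(1+\varepsilon)-\frac{\tau}{R-1}\ge c_X\ln(1+\varepsilon)-\varepsilon(1+\varepsilon)\lambda.$$
There are three cases.

- If $\lambda\le1$, then $\ln\Lambda_X\ge\varepsilon I/2-2\varepsilon\sqrt\lambda$.
- If $1<\lambda\le\varepsilon^{-2}$, we use $c_X\ge\lambda-\sqrt{2B\lambda}$ and $\varepsilon-\varepsilon^2/2\le\ln(1+\varepsilon)\le\varepsilon$ to get
$$\ln\Lambda_X\ge-\tfrac32\varepsilon^2\lambda-\varepsilon\sqrt{2B\lambda}\ge-3\varepsilon\sqrt{B\lambda}\ge\tfrac\varepsilon2-4\varepsilon\sqrt{B\lambda}.$$
- If $\lambda>\varepsilon^{-2}$, the right side of (6) is negative.

This proves (6). Since $\widetilde{\Pr}[H^c]\le3\mu/R$, inequalities (4), (5) and (6) give
$$1+\frac1R\ge1-\frac{3\mu}R+\frac\varepsilon2\,\widetilde{\Pr}[H,\ I=1]-8\varepsilon\mu\sqrt{B/N}.$$
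As $1/R=\varepsilon/N$, the factor $\varepsilon$ cancels:
$$\widetilde{\Pr}[H,\ I=1]\le8\mu/N+16\mu\sqrt{B/N}.$$
To return to the original algorithm, add $1/R$ for the event $G^c$, then $R^{-2}$ for sampling without replacement, and $\mu/R$ for the truncation. The total is at most $27\mu\sqrt{B/N}$. Since $B\le4(n+k)$, this proves (3).

*Summing over levels.* Let $t=16N^{1/5}$. By Markov's inequality for $\sqrt T$, we have $\Pr[T>t]\le1/4$. A run of at most $t$ steps accesses only levels $k\le t$. By Lemma 9, for large $n$ the output is therefore seen at one of these levels with probability at least $1/2$. But (3) bounds this probability by
$$54\,t\mu\sqrt{(n+t)/N}=O(N^{-1/10}),$$
a contradiction for large $n$. ∎

## 5 Oracles from query lower bounds

We pass to oracles by a standard genericity argument (cf. [BI87]). An oracle will consist of one valid instance of every size $n$, with hidden set $S_n$. The NP relation accepts $(1^n,y)$ if and only if $y\in S_n$.

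**Lemma 13.** *In either model of Section 4, suppose that for all large $n$, every exact algorithm has $\mathbb E[T^r]>b(n)$ on some valid instance of size $n$. Then there is an oracle relative to which every perfect sampler for the relation has $\mathbb E[T^r]>b(n)$ on input $1^n$, for infinitely many $n$.*

*Proof.* The oracles form a nonempty closed subset $\mathcal W$ of a countable product of finite sets, so $\mathcal W$ is a compact metrizable space. For a probabilistic oracle machine $\mathcal M$ and an integer $n_0$, let $C(\mathcal M,n_0)$ consist of the oracles for which, for all $n\ge n_0$, the output of $\mathcal M(1^n)$ is uniform on $S_n$ and $\mathbb E[T^r]\le b(n)$.

Membership in this set is equivalent to the conditions
$$\mathbb E[\min(T,t)^r]\le b(n),\qquad\Pr[\mathcal M(1^n)\text{ outputs }y\text{ within }t\text{ steps}]\le2^{-n}\mathbf 1_{y\in S_n},$$
for all $n\ge n_0$, all $t$ and all $y$. Indeed, the first family forces the machine to halt with probability one, and the second then forces uniformity. Each condition depends on finitely many oracle values, so $C(\mathcal M,n_0)$ is closed.

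A nonempty basic open set restricts only finitely many sizes. Choose a large unrestricted size $n\ge n_0$, and fix the instances of all other sizes consistently with the open set. Now $\mathcal M(1^n)$ is an algorithm for instances of size $n$. By hypothesis, on some valid instance it is incorrect or too slow. Hence $C(\mathcal M,n_0)$ has empty interior.

By Baire's theorem, some oracle lies outside all of these countably many sets. ∎

We can now prove the main theorem.

*Proof of Theorem 1.* Part 1 follows from Proposition 6 and Theorem 8. Their proofs only run the given algorithms and enumerate their coins, so they hold relative to every oracle.

For part 2, an FPAUS of evaluation exponent $2$ also has every larger exponent, and $\mathbb E[T^r]$ is nondecreasing in $r$. We may thus assume $a\le2$ and $r=1/a$. Apply Lemma 13 to Proposition 12. For $\varepsilon=2^{-k}$, the FPAUS returns a random entry of $F_k$. To compute its output distribution, ask a count query for each $y\in\{0,1\}^{3n}$, doubling the padding until the oracle answers. This takes time $2^{O(n)}\varepsilon^{-a}\,\mathrm{poly}(k)$. ∎

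*Proof of Theorem 2.* Apply Lemma 13 to Proposition 10. The approximate sampler again returns a random entry of $F_k$. The upper bound is Proposition 11, applied to $F_1$. ∎

## 6 Worst-case time for rapidly mixing Markov chains

A Markov chain with a computable transition matrix has arbitrarily small evaluation exponent, so the bounds above do not apply to it. For JVV samplers we use the representation of decision trees by low-degree polynomials (see [NS94]). Exactness on rapidly mixing chains is then a polynomial identity. It must persist for a disconnected chain, where it is false.

### 6.1 The chain and its spectral gap

Let $N=2^n$. An instance now consists of a set $S\subseteq\{0,1\}^{3n}$ of size $N$, a root $x_0\in S$, and an involution $\sigma_s$ of $S$ for each $s\in\{0,1\}^{2n}$. It is *valid* if, for all distinct $x,y\in S$, at least $N/2$ of the $N^2$ seeds $s$ satisfy $\sigma_s(x)=y$. The oracle gives the root, tests membership in $S$, and evaluates $\sigma_s(x)$, answering "not in $S$" when $x\notin S$.

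The set of witnesses is $\Omega=S\times\{0,1\}^{2n}$. From $(x,s)$, the chain:

- stays put with probability $1/2$;
- flips a uniformly random bit of $s$ with probability $1/4$;
- moves to $(\sigma_s(x),s)$ with probability $1/4$.

It is symmetric, and one query determines all transitions out of a state.

**Lemma 14.** *On a valid instance, the absolute spectral gap is at least $1/(28n)$.*

*Proof.* Let $f:\Omega\to\mathbb R$. For uniform $x$, $s$ and $i\in[2n]$, put
$$D_1=\mathbb E\big[(f(x,s)-f(x,s\oplus e_i))^2\big],\qquad D_2=\mathbb E\big[(f(x,s)-f(\sigma_s(x),s))^2\big].$$
The Dirichlet form is $\mathcal E(f)=(D_1+D_2)/8$. Let $\bar f(x)=\mathbb E_s[f(x,s)]$ and $W=\mathbb E[(f(x,s)-\bar f(x))^2]$. The Poincaré inequality for the cube gives $W\le nD_1/2$.

By validity, $\Pr_s[\sigma_s(x)=y]\ge1/(2N)$ for $y\ne x$. Since $(\sigma_s(x),s)$ is uniform on $\Omega$,
$$\mathrm{Var}(\bar f)=\tfrac12\,\mathbb E_{x,y}\big[(\bar f(x)-\bar f(y))^2\big]\le\mathbb E_{x,s}\big[(\bar f(x)-\bar f(\sigma_s(x)))^2\big]\le3(2W+D_2).$$
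Therefore $\mathrm{Var}(f)=W+\mathrm{Var}(\bar f)\le7W+3D_2\le28n\,\mathcal E(f)$. The chain is lazy, so it has no negative eigenvalues. ∎

### 6.2 The lower bound

**Proposition 15.** *For all sufficiently large $n$, no algorithm that takes at most $t=\lfloor N^{1/3}\rfloor$ steps is a JVV sampler for the uniform distribution on $\Omega$ on every valid instance.*

*Proof.* Suppose there is one, and cut it off after $t$ steps on invalid instances. We define two distributions on instances. In both, $S$ and $x_0\in S$ are uniformly random.

- In $\mathcal D_1$, the $\sigma_s$ are independent uniform perfect matchings of $S$.
- In $\mathcal D_0$, the set $S$ is split at random into halves $S'\ni x_0$ and $S''$. Each $\sigma_s$ is, independently, the union of uniform perfect matchings of the two halves.

By the Chernoff bound, with probability $1-o(1)$ an instance from $\mathcal D_1$ matches every pair under at least $3N/4$ seeds. Call such an instance *robust*. Robust instances are valid.

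*The algorithm behaves alike on both distributions.* Treat the first component of the output as a final membership query. Call a string *known* if it is the root or has been returned by a query, and *touched* if it is known or has been submitted in a query.

Consider an ideal experiment with a uniformly random root, in which exactly the known strings are reported to lie in $S$. For known $x$, a query $\sigma_s(x)$ is answered consistently if earlier answers and the involution property determine it. Otherwise it is answered with a uniformly random untouched string.

Under either $\mathcal D_0$ or $\mathcal D_1$, condition on a history that is possible in the ideal experiment. By symmetry, an untouched string lies in $S$ with probability $O(N^{-2})$. An undetermined value $\sigma_s(x)$ is uniform over at least $N/2-2t-1$ elements, so it is known with probability $O(t/N)$. If it is not known, then by symmetry it is a uniformly random untouched string. Each of the two experiments can thus be coupled with the ideal one, with failure probability $O(t^2/N)=o(1)$.

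Under $\mathcal D_1$, the algorithm outputs an element of $\Omega$ with probability at least $1/2-o(1)$. In the ideal experiment it therefore outputs a pair $(x,s)$ with $x$ known, with probability at least $1/2-o(1)$. Under $\mathcal D_0$, all known strings lie in $S'$ as long as the coupling holds. Hence some instance $(S,x_0,\sigma^0)$ in the support of $\mathcal D_0$ satisfies
$$\Pr\big[X\in S'\times\{0,1\}^{2n}\big]-\Pr\big[X\in S''\times\{0,1\}^{2n}\big]>0.\tag{7}$$

*Exactness extends to this instance.* Fix a robust instance $(S,x_0,\sigma^1)$ with the same set and root. For $z\in\{0,1\}^{N^2}$, form the instance that uses $\sigma^0_s$ where $z_s=1$ and $\sigma^1_s$ where $z_s=0$. Let $\phi(z)$ be the left side of (7) on this instance.

Each query depends on at most one coordinate of $z$, so $\phi$ is a multilinear polynomial of degree at most $t$. If $z$ has at most $t$ ones, every pair is still matched under at least $3N/4-t\ge N/2$ seeds. The instance is then valid, and exactness gives $\phi(z)=0$. By Möbius inversion, these values determine all coefficients of degree at most $t$. Thus $\phi$ vanishes identically, whereas (7) says that $\phi(1,\dots,1)>0$. ∎

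*Proof of Theorem 3.* Let the oracle consist of one valid instance of each size. Valid instances exist for every $n$: identify $S$ with $\mathbb F_2^n$ and let $\sigma_s$ add the first half of $s$. Lemma 14 gives the spectral gap, and $(x_0,0^{2n})$ is a starting state.

For a fixed machine, being a JVV sampler with time at most $2^{n/3}$ for all $n\ge n_0$ is a closed condition on the oracle. By Proposition 15 it holds on no nonempty open set. Baire's theorem concludes the proof, as in Lemma 13. ∎
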